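# Efficient Projected Kernel Calibration without Smoothness of the True Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected kernel calibration estimates the parameters of an imperfect computer model in one step. Its loss is known to have a semi-parametric efficient local minimizer when the true process lies in the native space of the kernel and the tuning parameter has a prescribed order. We modify the weight matrix of the loss. For kernels including the Matérn and Gaussian families, the global minimizer of the modified loss is efficient for every square-integrable true process, uniformly over a wide range of tuning parameters. The modification corresponds to a Gaussian prior whose posterior satisfies a Bernstein–von Mises theorem under the same assumptions. For the unmodified method we give a necessary and sufficient condition for efficiency. With a Sobolev kernel of order $m$ in dimension $d$ and the usual tuning, the condition is membership in the Besov space $B^{(2m+d)/4}_{2,\infty}$. We also show that Tuo's conjecture on the posterior mode of the orthogonal Gaussian process model holds locally for Matérn kernels, and fails for some kernels allowed by his assumptions.

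## 1. Introduction

A computer simulator usually contains parameters that must be fitted to physical observations, and no value of them reproduces the physical system exactly. Kennedy and O'Hagan [7] model the remaining discrepancy by a Gaussian process. Tuo and Wu [12, 13] show that the resulting estimate depends on the prior even in the limit. They define the target by an $L_2$ projection and construct an efficient two-step estimator of it. Plumlee [8] makes the discrepancy prior orthogonal to the gradient of the simulator. Tuo [11] builds a one-step method on this orthogonality, the *projected kernel* (PK) calibration, and proves that some local minimizer of its loss is semi-parametric efficient.

Two later results are closest to this work. Wang [15] shows that local maxima of the $L_2$ loss also produce local minima of the PK loss, and proposes a penalized version that remains efficient. Like [11], that paper requires the discrepancy to lie in the native space and fixes the order of the tuning parameter. Xie and Xu [17] prove a Bernstein–von Mises theorem for a different procedure, which projects the posterior of the true process. They assume normal errors and a true process with the same smoothness $\alpha>d/2$ as their Matérn prior. More recently, Zhu and Xiong [18] allow discrepancies outside the native space, but they estimate the parameter by least squares, which is in general not efficient here.

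We split the PK loss into a score statistic and a remainder that is unaffected by the projection of the kernel. Replacing the remainder by a small least squares term gives a global, efficient, Bayesian method that needs no smoothness of the true process. An exact formula for the remainder then tells us precisely when the original method is efficient.

When the design distribution is known, sample splitting is a familiar way to obtain efficient point estimators under weak assumptions; see [10], and [3] for semi-supervised linear regression. Portier and Segers [9] avoid splitting in Monte Carlo integration with $o(\sqrt n)$ control variates, and our lower limit on the tuning parameter is the kernel analogue of their condition. Our contribution concerns one-step calibration, its posterior distribution, uniformity in the tuning parameter, and the exact scope of the theorem in [11].

Section 2 reviews the problem. Section 3 gives the decomposition of the loss. The method and the main theorems are in Section 4, followed by a discussion in Section 5. All proofs are in Section 6.

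## 2. Background

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\mu$ be the uniform distribution on $\Omega$. We observe
$$y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n,$$
where $\zeta\in L_2(\mu)$ is the true process. The inner product and norm of $L_2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\langle u,v\rangle_n=n^{-1}\sum_i u(x_i)v(x_i)$, with seminorm $\|\cdot\|_n$, and use the same notation for the vectors $y$ and $e$. Inner products of vector-valued functions are taken entrywise.

### 2.1. Purpose of Calibration

Let $y^s_\theta=y^s(\cdot,\theta)$ be the computer model, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. The target is
$$\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\ell(\theta),\qquad \ell(\theta)=\|\zeta-y^s_\theta\|^2 .$$
Put $g_\theta=\partial y^s_\theta/\partial\theta$ and $D_\theta=\langle g_\theta,g_\theta^T\rangle$, and let $\mathcal G_\theta$ be the span of the components of $g_\theta$. Write $g=g_{\theta^*}$ and $D=D_{\theta^*}$, and let $V$ be the Hessian of $\ell$ at $\theta^*$.

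As in [11, 12], an estimator is called *efficient* if
$$\hat\theta-\theta^*=2V^{-1}\langle e,g\rangle_n+o_p(n^{-1/2}). \tag{2.1}$$
Then $\sqrt n(\hat\theta-\theta^*)$ is asymptotically $N(0,\Sigma)$, where $\Sigma=4\sigma^2V^{-1}DV^{-1}$ and $\sigma^2=\operatorname{Var}e_i$. This is the semi-parametric bound under normal errors. (The leading term is printed with the opposite sign in [11]; our sign agrees with [17].)

### 2.2. Review on Projected Kernel Calibration

Let $K$ be a continuous, strictly positive definite kernel on $\Omega$ with native space $\mathcal H$; see [16]. Let $P_\theta^\perp$ be the $L_2(\mu)$ projection onto $\mathcal G_\theta^\perp$. The projected kernel $K_\theta$ is obtained by applying $P^\perp_\theta$ to both arguments of $K$. Denote its native space by $\mathcal H_\theta$. The PK loss is
$$L(\theta)=\min_{\delta\in\mathcal H_\theta}\big\{\|y-y^s_\theta-\delta\|_n^2+\lambda\|\delta\|_{\mathcal H_\theta}^2\big\}. \tag{2.2}$$

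Let $\mathbf K$ and $\mathbf K_\theta$ be the kernel matrices at the design points, $\mathbf G_\theta$ the matrix with rows $g_\theta(x_i)^T$, and $\mathbf r_\theta=(y_i-y^s_\theta(x_i))_i$. The representer theorem [14] gives
$$L(\theta)=n^{-1}\mathbf r_\theta^T\mathbf M_\theta\mathbf r_\theta,\qquad \mathbf M_\theta=n\lambda(\mathbf K_\theta+n\lambda I)^{-1}.$$

Theorems 4.2 and 4.3 of [11] assume that $\mathcal H$ embeds in the Sobolev space $H^m(\Omega)$ with $m>d/2$, that the errors are sub-exponential, and that $\lambda\asymp n^{-2m/(2m+d)}$. Their proofs also use $\zeta\in\mathcal H$. The conclusion is that some sequence of local minimizers of $L$ is efficient.

### 2.3. Goal of This Work

The user can inspect the simulator, but cannot check whether $\zeta\in\mathcal H$. In addition, $\lambda$ is normally chosen from the data, and the theorem does not say which local minimizer to use. We seek a method that is free of these three difficulties and whose credible regions are asymptotically valid.

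## 3. The Projected Kernel Loss and Its Properties

In this section we assume $y^s_\theta\in\mathcal H$ and $\mathcal G_\theta\subset\mathcal H$. Let $Q_\theta$ be the projection onto the orthogonal complement of $\mathcal G_\theta$ *in $\mathcal H$*. The following lemma is an exact form of the norm equivalence in [11, Theorem 3.3].

**Lemma 3.1.** *We have $\mathcal H_\theta=\{\delta\in\mathcal H:\langle g_\theta,\delta\rangle=0\}$, and $\|\delta\|_{\mathcal H_\theta}=\|Q_\theta\delta\|_{\mathcal H}$ on this space.*

With $+$ denoting the Moore–Penrose inverse, put
$$\mathbf R^0_\theta=\mathbf M_\theta\mathbf G_\theta(\mathbf G_\theta^T\mathbf M_\theta\mathbf G_\theta)^{+}\mathbf G_\theta^T\mathbf M_\theta .$$
This matrix has rank at most $q$, and $0\le\mathbf R_\theta^0\le\mathbf M_\theta\le I$. Generalized least squares gives $L=\Lambda+B$, where
$$\Lambda(\theta)=n^{-1}\mathbf r_\theta^T\mathbf R^0_\theta\mathbf r_\theta,\qquad B(\theta)=\min_{\beta\in\mathbb R^q}n^{-1}(\mathbf r_\theta-\mathbf G_\theta\beta)^T\mathbf M_\theta(\mathbf r_\theta-\mathbf G_\theta\beta).$$
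Up to scale, $\Lambda$ is the classical score statistic for $\beta=0$. The term $B$ is the quadratic form of a restricted likelihood [6].

**Proposition 3.2.** *Let $\Phi_\theta(h)=\|y-h\|_n^2+\lambda\|Q_\theta(h-y^s_\theta)\|_{\mathcal H}^2$. Then*
$$B(\theta)=\min_{h\in\mathcal H}\Phi_\theta(h),\qquad L(\theta)=\min\{\Phi_\theta(h):h\in\mathcal H,\ \langle g_\theta,h-y_\theta^s\rangle=0\}.$$
*Moreover, $B$ is unchanged if $\mathbf K_\theta$ is replaced by $\mathbf K$ in its definition.*

Thus $B$ is the value of a partial spline problem [14], and the $L_2$ orthogonality that identifies $\theta^*$ enters only through $\Lambda$. For a model linear in $\theta$, $B$ is constant. For a nonlinear model it is a source of bias.

## 4. Corrected Projected Kernel Calibration

### 4.1. Methodology

Let $\eta=n^{-1/2}$. We replace $\mathbf M_\theta$ by
$$\mathbf R_\theta=(1-\eta)\mathbf R^0_\theta+\eta I,$$
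and define $\hat\theta$ as a minimizer over $\Theta$ of
$$F(\theta)=n^{-1}\mathbf r_\theta^T\mathbf R_\theta\mathbf r_\theta=(1-\eta)\Lambda(\theta)+\eta\|y-y^s_\theta\|_n^2 . \tag{4.1}$$
Evaluating $F$ uses the same matrix factorization as evaluating $L$. The last term separates $\theta^*$ from the other stationary points of $\ell$. It follows the idea, due to Gu and Wang [5] and Wang [15], of penalizing the size of the discrepancy.

For prediction we use $\tilde\zeta=y^s_{\hat\theta}+\hat\delta$, where $\hat\delta$ solves (2.2) at $\hat\theta$.

### 4.2. Asymptotic Theory

We use the following conditions.

**(C1)** The $x_i$ are i.i.d. from $\mu$. The $e_i$ are i.i.d., independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

**(C2)** $\mathcal H$ embeds continuously in $H^m(\Omega)$ for some $m>d/2$, and $\zeta$ lies in the $L_2(\mu)$ closure of $\mathcal H$.

**(C3)** For each $x$, $y^s(x,\cdot)$ is continuously differentiable on a neighborhood of $\Theta$. Also $\mathcal G_\theta\subset\mathcal H$ for $\theta\in\Theta$, and $\sup_\Theta\|y^s_\theta\|_{\mathcal H}<\infty$. The minimizer $\theta^*$ is unique and interior, and $D$ and $V$ are positive definite. On a neighborhood of $\theta^*$, each $y^s(x,\cdot)$ is twice continuously differentiable, and the first and second derivatives are bounded in $\mathcal H$.

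**(C4)** $\lambda\in[a_n,b_n]$, where the endpoints are nonrandom, $b_n\to0$ and $n^{m/d}a_n\to\infty$.

For Matérn and Gaussian kernels $\mathcal H$ is dense in $L_2(\mu)$, so (C2) allows every square-integrable $\zeta$. Condition (C3) collects the requirements of [11] on the simulator, with derivative bounds taken in $\mathcal H$. We call a model satisfying it *admissible*. Condition (C4) allows $\lambda\asymp n^{-2m/(2m+d)}$.

Define
$$A(\lambda)=\min_{f\in\mathcal H}\{\|\zeta-f\|^2+\lambda\|f\|_{\mathcal H}^2\},$$
and let $\zeta_\lambda$ be the minimizer. By (C2), $A(\lambda)\to0$ as $\lambda\to0$.

**Theorem 4.1.** *Assume (C1)–(C4).*

*(i) With probability tending to one, $F$ attains its minimum over $\Theta$. Every global minimizer satisfies (2.1), with a remainder that is $o_p(n^{-1/2})$ uniformly in $\lambda\in[a_n,b_n]$.*

*(ii) If $\lambda$ is nonrandom, then $\|\tilde\zeta-\zeta\|^2+\lambda\|\tilde\zeta\|^2_{\mathcal H}=O_p\big(A(\lambda)+\lambda+n^{-1}\lambda^{-d/(2m)}\big)$.*

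By (i), $\lambda$ may be selected from $[a_n,b_n]$ by any rule, such as generalized cross validation on the same data. If $\zeta\in\mathcal H$, then $A(\lambda)=O(\lambda)$, so (ii) retains the optimal prediction rate of [11, Theorem 4.1].

We next consider the original loss $L$. In view of [15], we work near $\theta^*$. Let $U$ be a sufficiently small closed ball centered at $\theta^*$ and independent of $n$; it is specified in Section 6.3.

**Theorem 4.2.** *Assume (C1) and (C2). Let $\lambda=\lambda_n$ be nonrandom with $\lambda_n\to0$ and $n^{m/d}\lambda_n\to\infty$. The following are equivalent.*

*(a) $\sqrt n\,\lambda_n\to0$ and $\sqrt n\,\lambda_n\|\zeta_{\lambda_n}\|_{\mathcal H}^2=O(1)$.*

*(b) For every admissible model, every minimizer of $L$ over $U$ is efficient.*

*(c) For every admissible model, some sequence of local minimizers of $L$ is efficient.*

*If $\sqrt n\lambda_n\to0$ and (a) fails, there is an admissible model, quadratic in a scalar $\theta$, for which no sequence of local minimizers is $\sqrt n$-consistent.*

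For $0<s<m$, the Besov space $B^s_{2,\infty}(\Omega)$ is the real interpolation space $(L_2,H^m)_{s/m,\infty}$. It contains $H^s(\Omega)$.

**Corollary 4.3.** *Assume (C1), and let $\mathcal H=H^m(\Omega)$ with equivalent norms, $m>d/2$, as for a Matérn kernel. If $\lambda_n\asymp n^{-\gamma}$ with $1/2<\gamma<m/d$, then (a)–(c) hold if and only if $\zeta\in B^{m/(2\gamma)}_{2,\infty}(\Omega)$. For the tuning of [11], the condition is*
$$\zeta\in B^{(2m+d)/4}_{2,\infty}(\Omega).$$

The smoothness $m$ required in [11] can therefore be lowered to $m/2+d/4$, and no further, unless the method is changed.

### 4.3. Bayesian Interpretation

Take independent $N(0,\sigma^2)$ errors as a working model. The loss $L$ corresponds to the prior $N(0,\sigma^2(\mathbf M_\theta^{-1}-I))$ for the vector $(\delta(x_i))_i$ given $\theta$. Since $\eta I\le\mathbf R_\theta\le I$, the law
$$(\delta(x_i))_i\mid\theta\ \sim\ N\big(0,\sigma^2(\mathbf R_\theta^{-1}-I)\big)$$
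is also a proper prior. Let $\theta$ have a continuous prior density $\pi$ on $\Theta$ with $\pi(\theta^*)>0$. The marginal posterior is
$$p(\theta\mid y)\propto\pi(\theta)(\det\mathbf R_\theta)^{1/2}\exp\{-nF(\theta)/(2\sigma^2)\}. \tag{4.2}$$

We say that a posterior has the *Bernstein–von Mises (BvM) property* if its total variation distance from $N(\theta^*+2V^{-1}\langle e,g\rangle_n,\ \Sigma/n)$ tends to zero in probability.

**Theorem 4.4.** *Under (C1)–(C4), the posterior (4.2) on $\Theta$ has the BvM property and its modes are efficient, uniformly in $\lambda\in[a_n,b_n]$.*

In particular, equal-tailed credible intervals for the coordinates of $\theta$ have asymptotically correct coverage. The errors need not be normal.

To cover the earlier Bayesian models, consider densities on $U$ proportional to
$$\pi(\theta)\,(\det\mathbf K_\theta)^{p_1}\det(\mathbf K_\theta+n\lambda I)^{p_2}\exp\{-nL(\theta)/(2\sigma^2)\}, \tag{4.3}$$
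with fixed real $p_1,p_2$. We include the factor $n/(2\sigma^2)$ of the normal likelihood, which is omitted in [11]. A Gaussian process prior with covariance $\sigma^2K_\theta/(n\lambda)$ gives $(p_1,p_2)=(0,-\frac12)$.

After maximization over the kernel coefficients, the PK posterior of [11] gives $(0,0)$, and the orthogonal Gaussian process model as described there gives $(-\frac12,0)$. Integrating out the coefficients instead lowers both exponents by $\frac12$. Tuo [11, Section 5] conjectures that the two posterior modes are asymptotically equivalent. We take this to mean that they differ by $o_p(n^{-1/2})$.

Plumlee's own kernel [8] is slightly different. It is the covariance of a Gaussian process $Z$ with kernel $K$, conditioned on $\langle g_\theta,Z\rangle=0$. We treat it as well.

**Theorem 4.5.** *Assume (C3), the hypotheses of Theorem 4.2, and condition (a). The density (4.3) has the BvM property, and its modes are efficient, in each of the following cases:*

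*(i) $p_1=0$;*

*(ii) $p_1$ is arbitrary and $\mathcal H=H^m(\Omega)$ with equivalent norms;*

*(iii) $p_1=0$ and $K_\theta$ is replaced by Plumlee's kernel in (2.2) and (4.3).*

Any two efficient estimators differ by $o_p(n^{-1/2})$, so the conjecture holds on $U$ in these cases. The extra assumption in (ii) cannot simply be dropped.

**Proposition 4.6.** *There is an example satisfying (C1)–(C3), with normal errors, $\zeta\in\mathcal H$ and $\lambda=n^{-2m/(2m+d)}$, in which the modes of (4.3) for $(p_1,p_2)=(0,0)$ and $(-\frac12,0)$ are not asymptotically equivalent.*

## 5. Discussion

Within the range (C4), the smoothness needed by PK calibration comes entirely from the term $B$. Theorem 4.2 measures this requirement exactly, and Theorems 4.1 and 4.4 remove it.

The results have some limits. They hold for each fixed $\zeta$, and no uniformity over $L_2$ balls is asserted. The design must be drawn from the measure that defines $\theta^*$. The prior behind (4.2) depends on the design and describes the discrepancy only at the design points, so prediction is done through (2.2). We have not shown that the lower limit in (C4) is necessary.

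## 6. Technical Proofs

### 6.1. Proofs of Lemma 3.1 and Proposition 3.2

Let $l_x\in\mathcal H$ represent the functional $f\mapsto(P_\theta^\perp f)(x)$. Then $K_\theta(x,x')=\langle l_x,l_{x'}\rangle_{\mathcal H}$. By the feature map description of a native space, $\mathcal H_\theta=P_\theta^\perp\mathcal H$, with norm $\min\{\|f\|_{\mathcal H}:P_\theta^\perp f=\delta\}$. Since $\mathcal G_\theta\subset\mathcal H$, this image is $\mathcal H\cap\mathcal G_\theta^\perp$, and the minimum is over $f\in\delta+\mathcal G_\theta$. This proves Lemma 3.1.

The formula for $L$ follows by putting $h=y^s_\theta+\delta$. For $B$, put $h=y_\theta^s+\beta^Tg_\theta+\delta$, which ranges over all of $\mathcal H$. Finally,
$$\min_h\Phi_\theta(h)=\min_{v\in y^s_\theta+\mathcal G_\theta}\ \min_h\{\|y-h\|_n^2+\lambda\|h-v\|_{\mathcal H}^2\}, \tag{6.1}$$
and the right side is $B$ computed with $\mathbf K$. ∎

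### 6.2. Some Lemmas

Write $a=a_n$ and $b=b_n$. All stochastic orders below are uniform in $\lambda\in[a,b]$, and in $\theta\in U$ where relevant. Inequalities are asserted on events whose probability tends to one, using outer probability if necessary. Constants in $\lesssim$ do not depend on $n$, $\lambda$ or $\theta$.

We use the operator description of kernel ridge regression, as in [2]. Define $C$ and $C_n$ on $\mathcal H$ by
$$\langle Cu,v\rangle_{\mathcal H}=\langle u,v\rangle,\qquad \langle C_nu,v\rangle_{\mathcal H}=\langle u,v\rangle_n.$$
The operator $C$ is compact and injective, with eigenvalues $\rho_j>0$. Put $S=C_n(C_n+\lambda)^{-1}$, so that $0\le S\le I$. Let $\hat\zeta$ minimize $\|y-f\|_n^2+\lambda\|f\|^2_{\mathcal H}$, and set $\|u\|_\lambda^2=\|u\|^2+\lambda\|u\|_{\mathcal H}^2$. Note that $\|u\|_a\le\|u\|_\lambda$.

For each compact set $\mathcal K\subset\mathcal H$ there are numbers $\omega_n\to0$ with
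$$\lambda\langle v,u\rangle_{\mathcal H}^2\le\omega_n\|u\|_\lambda^2\qquad(v\in\mathcal K,\ u\in\mathcal H). \tag{6.2}$$
Indeed, by Cauchy–Schwarz we may take $\omega_n=\sup_{v\in\mathcal K}\langle v,b(C+b)^{-1}v\rangle_{\mathcal H}$. The contractions $b(C+b)^{-1}$ tend to zero strongly, hence uniformly on $\mathcal K$.

The Sobolev interpolation inequality $\|u\|_\infty\lesssim\|u\|^{1-d/(2m)}\|u\|_{H^m}^{d/(2m)}$ and (C4) give
$$\|u\|_\infty^2\le N\|u\|_a^2,\qquad N=\mathrm{const}\cdot a^{-d/(2m)}=o(\sqrt n). \tag{6.3}$$

Let $\nu(f)=n^{-1}\sum_if(x_i)-\int f\,d\mu$. With suprema over $\|u\|_a,\|v\|_a\le1$, define
$$Z(f)=\sup_u|\nu(fu)|,\qquad Z_e=\sup_u|\langle e,u\rangle_n|,\qquad\Delta=\sup_{u,v}|\nu(uv)|.$$
Let $k_x$ represent evaluation at $x$ in $(\mathcal H,\|\cdot\|_a)$, so that $\|k_x\|_a^2\le N$. Then $Z(f)$ and $Z_e$ are the norms of the centered averages of $f(x_i)k_{x_i}$ and $e_ik_{x_i}$. Also $\Delta$ is at most the Hilbert–Schmidt norm of the centered average of $k_{x_i}\otimes k_{x_i}$. Therefore
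$$EZ(f)^2\le N\|f\|^2/n,\qquad EZ_e^2\le\sigma^2N/n,\qquad E\Delta^2\le N^2/n\to0 . \tag{6.4}$$
We work on the event $\Delta\le\frac12$, where $\|u\|_n^2+\lambda\|u\|_{\mathcal H}^2\ge\frac12\|u\|_\lambda^2$.

**Lemma 6.1.** *Let $w_\lambda$, $\lambda\in[a,b]$, be nonrandom square-integrable functions whose differences lie in $\mathcal H$. Suppose that $\|w_a\|^2\le\bar\tau$ and*
$$\|w_\lambda-w_{\lambda'}\|_a^2\le|\tau(\lambda)-\tau(\lambda')|$$
*for a function $\tau:[a,b]\to[0,\bar\tau]$. Then*
$$\sup_\lambda|\nu(gw_\lambda)|=O_p\big(\sqrt{\bar\tau/n}\big),\qquad\sup_\lambda Z(w_\lambda)=O_p\big(\sqrt{N\bar\tau/n}\big).$$

*Proof.* Consider the random seminorm $X(u)=\sqrt n|\nu(gu)|+\sqrt{n/N}\,Z(u)$. For i.i.d. centered elements $\xi_i$ of a Hilbert space,
$$E\Big\|\sum_i\xi_i\Big\|^4\le nE\|\xi_1\|^4+3n^2(E\|\xi_1\|^2)^2 .$$
Since $g$ is bounded, $\int u^4d\mu\le N\|u\|_a^4$ and $N\lesssim n$, this gives $EX(u)^4\lesssim\|u\|_a^4$ for $u\in\mathcal H$.

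For $j\ge0$, divide $[0,\bar\tau]$ into $2^j$ equal intervals and choose a point from each nonempty preimage under $\tau$. For $j=0$ choose $a$. Link each point of level $j$ to the point chosen for its parent interval. There are at most $2^j$ links at level $j$, and the increment of $w$ along each has squared norm at most $2^{1-j}\bar\tau$. The maximum of $X$ over these increments thus has $L_4$ norm $\lesssim2^{j/4}(2^{-j}\bar\tau)^{1/2}$.

The seminorm $X$ is continuous on $(\mathcal H,\|\cdot\|_a)$. Summing over $j$ therefore gives $\sup_\lambda X(w_\lambda-w_a)=O_p(\sqrt{\bar\tau})$. Finally $EX(w_a)^2\lesssim\bar\tau$. ∎

**Lemma 6.2.** *The following statements hold.*

*(i) $\|\hat\zeta-\zeta_\lambda\|_\lambda=O_p(\sqrt{N/n})=o_p(n^{-1/4})$, and $\|\zeta-\hat\zeta\|+\|\zeta-\hat\zeta\|_n+\sqrt\lambda\|\hat\zeta\|_{\mathcal H}=o_p(1)$.*

*(ii) $\nu(g(\zeta-\hat\zeta))=o_p(n^{-1/2})$.*

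*(iii) For fixed $v\in\mathcal H$, $\nu(g\,(I-S)v)=\sqrt\lambda\,O_p(n^{-1/2})$.*

*(iv) For all $v\in\mathcal H$, $\|(I-S)v\|_n+\|(I-S)v\|_\lambda\lesssim\sqrt\lambda\|v\|_{\mathcal H}$. Also $\|(I-S)v\|_{\mathcal H}=o_p(1)$ uniformly on compact subsets of $\mathcal H$.*

*Proof.* For $a\le\lambda'\le\lambda$, expansion of a quadratic about its minimum gives
$$\|\zeta_\lambda-\zeta_{\lambda'}\|_{\lambda'}^2=\|\zeta-\zeta_\lambda\|^2+\lambda'\|\zeta_\lambda\|_{\mathcal H}^2-A(\lambda')\le A(\lambda)-A(\lambda').$$
Lemma 6.1 thus applies to $w_\lambda=\zeta-\zeta_\lambda$, with $\tau=A$ and $\bar\tau=A(b)\to0$. The normal equations for $\hat\zeta$ and $\zeta_\lambda$ give
$$\langle\hat\zeta-\zeta_\lambda,u\rangle_n+\lambda\langle\hat\zeta-\zeta_\lambda,u\rangle_{\mathcal H}=\langle e,u\rangle_n+\nu(w_\lambda u),\qquad u\in\mathcal H. \tag{6.5}$$
Taking $u=\hat\zeta-\zeta_\lambda$ yields $\|\hat\zeta-\zeta_\lambda\|_\lambda\le2Z_e+2Z(w_\lambda)$. This proves (i), except for the empirical norm. For that, use $E\|\zeta-\zeta_a\|_n^2\le A(a)$ and
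$$\|\zeta_a-\hat\zeta\|_n\le2\|\zeta_a-\hat\zeta\|_a\le2\sqrt{A(b)}+o_p(1).$$

Part (ii) follows from
$$|\nu(g(\zeta-\hat\zeta))|\le|\nu(gw_\lambda)|+Z(g)\|\hat\zeta-\zeta_\lambda\|_a=O_p\big(\sqrt{A(b)/n}+N/n\big).$$

For (iii), take instead $w_\lambda=\sqrt\lambda(C+\lambda)^{-1}v$. Let $v_j$ be the coordinates of $v$ in an $\mathcal H$-orthonormal eigenbasis of $C$. Then
$$\|w_\lambda-w_{\lambda'}\|_a^2=\sum_jv_j^2\{\kappa_j(\lambda)-\kappa_j(\lambda')\}^2,\qquad\kappa_j(\lambda)=\frac{\sqrt{\lambda(\rho_j+a)}}{\rho_j+\lambda}.$$
On $[a,\infty)$ each $\kappa_j$ is unimodal with values in $[0,1]$. Let $\tau(\lambda)=\sum_jv_j^2\,\mathrm{TV}(\kappa_j;[a,\lambda])$, where TV denotes total variation. Lemma 6.1 applies with $\bar\tau=2\|v\|_{\mathcal H}^2$.

The population ridge fit to $v$ is $v-\sqrt\lambda w_\lambda$, and the empirical fit is $Sv$. The noiseless version of (6.5) gives $\|(I-S)v-\sqrt\lambda w_\lambda\|_\lambda\le2\sqrt\lambda Z(w_\lambda)$. Hence
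$$|\nu(g(I-S)v)|\le\sqrt\lambda\,\{|\nu(gw_\lambda)|+2Z(g)Z(w_\lambda)\}=\sqrt\lambda\,O_p(n^{-1/2}).$$

For (iv), the function $u=(I-S)v=\lambda(C_n+\lambda)^{-1}v$ satisfies
$$\tfrac12\|u\|_\lambda^2\le\|u\|_n^2+\lambda\|u\|_{\mathcal H}^2=\lambda\langle v,u\rangle_{\mathcal H}\le\lambda\|v\|_{\mathcal H}^2 .$$
For $v$ in a compact set, (6.2) improves this to $\|u\|_\lambda\le2\sqrt{\lambda\omega_n}$. Thus $\|u\|_{\mathcal H}\le2\sqrt{\omega_n}$. ∎

The next lemma is the usual argument for locally quadratic criteria; compare [4]. Put
$$T=2\sqrt nV^{-1}\langle e,g\rangle_n=O_p(1),\qquad \mathcal I=\tfrac14VD^{-1}V.$$
Call a random function $F_0$ on $U$ or on $\Theta$ *regular* if, for some $z$ not depending on $\theta$, the function $f(t)=n\{F_0(\theta^*+t/\sqrt n)-z\}$ satisfies:

- **(R1)** $f(t)=(t-T)^T\mathcal I(t-T)+o_p(1)$ uniformly on bounded sets;
- **(R2)** $f(t)\ge c|t|-O_p(1)$ uniformly on its domain, for a constant $c>0$.

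Regularity is preserved by adding a function $\varrho$ that satisfies
$$|\varrho(\theta)-\varrho(\theta^*)|\le o_p(n^{-1/2})\,|\theta-\theta^*|. \tag{6.6}$$
It is also preserved by adding to $f$ a term that is bounded below and is uniformly $o_p(1)$ on bounded sets.

**Lemma 6.3.** *If $F_0$ is regular, its minimizers are efficient. The density proportional to $\pi\exp\{-nF_0/(2\sigma^2)\}$ has the BvM property, and its modes are efficient.*

*Proof.* A minimizer $\hat t$ of $f$ satisfies $f(\hat t)\le f(T)=o_p(1)$. By (R2), $\hat t=O_p(1)$, and then (R1) gives $\hat t=T+o_p(1)$. This also applies to the modes, because $F_0-2\sigma^2n^{-1}\log\pi$ is regular.

Extend $\pi(\theta^*+t/\sqrt n)e^{-f(t)/(2\sigma^2)}$ by zero outside its domain. Its $L_1$ distance from $\pi(\theta^*)\exp\{-(t-T)^T\mathcal I(t-T)/(2\sigma^2)\}$ is $o_p(1)$: use (R1) on bounded sets and (R2) on the tails. The latter function has a fixed positive integral, and $\sigma^2\mathcal I^{-1}=\Sigma$. Normalizing proves the BvM property. ∎

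### 6.3. Calculus for the Projected Kernel Loss

Put $\psi_0(\theta)=\langle g_\theta,\zeta-y_\theta^s\rangle$. By dominated convergence, $\ell$ is continuous on $\Theta$ and twice continuously differentiable near $\theta^*$, with gradient $-2\psi_0$. Thus
$$\psi_0(\theta)=-\tfrac12V(\theta-\theta^*)+o(|\theta-\theta^*|).$$
Choose $U$ inside the neighborhood in (C3), so small that $D_\theta$ is nonsingular and $|\psi_0(\theta)|\gtrsim|\theta-\theta^*|$ on $U$.

If $u$ is a finite combination of the functions $K(\cdot,x)$, then $\langle g_\theta,u\rangle_{\mathcal H}$ has derivative $O(\|u\|_{\mathcal H})$ on $U$. Such $u$ are dense, so $g_\theta$ is Lipschitz as a map into $\mathcal H$. The same holds for $y^s_\theta$. It follows that $Q_\theta$ is Lipschitz in operator norm, and that the $\mathcal H$-unit vectors of the spaces $\mathcal G_\theta$, $\theta\in U$, form a compact set.

The quadratic part of $\Phi_\theta$ is $J_\theta(u)=\|u\|_n^2+\lambda\|Q_\theta u\|_{\mathcal H}^2$. Applying (6.2) to this compact set gives
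$$|J_\theta(u)-\|u\|_\lambda^2|\le(\Delta+\omega_n)\|u\|_\lambda^2=o_p(1)\|u\|_\lambda^2 . \tag{6.7}$$
Let $W_\theta$ be the Gram matrix of the functionals $\langle g_\theta,\cdot\rangle$ in the dual of $(\mathcal H,J_\theta)$. Thus, for $\alpha\in\mathbb R^q$,
$$\alpha^TW_\theta\alpha=\sup_{u\ne0}\frac{\langle\alpha^Tg_\theta,u\rangle^2}{J_\theta(u)},\qquad\min\{J_\theta(u):\langle g_\theta,u\rangle=\alpha\}=\alpha^TW_\theta^{-1}\alpha . \tag{6.8}$$
Define also
$$\Gamma_\theta=\langle g_\theta,Sg_\theta^T\rangle_{\mathcal H},\qquad c_\theta=\langle g_\theta,\hat\zeta-Sy^s_\theta\rangle_{\mathcal H},\qquad\beta_\theta=\Gamma_\theta^{-1}c_\theta,$$
$$v_\theta=y^s_\theta+\beta_\theta^Tg_\theta,\qquad h_\theta=\hat\zeta+(I-S)v_\theta,\qquad\psi(\theta)=\langle g_\theta,h_\theta-y_\theta^s\rangle .$$

**Lemma 6.4.** *On $U$ we have $W_\theta=D_\theta+o_p(1)$ and $\Gamma_\theta=\langle g_\theta,g_\theta^T\rangle_{\mathcal H}+o_p(1)$. The Lipschitz constants of $W_\theta$, $\Gamma_\theta$ and $\psi$ are $O_p(1)$. The function $h_\theta$ minimizes $\Phi_\theta$. For some $B_0$ not depending on $\theta$,*
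$$B(\theta)=B_0+\lambda\{\langle y^s_\theta,Sy^s_\theta\rangle_{\mathcal H}-2\langle\hat\zeta,y^s_\theta\rangle_{\mathcal H}-c_\theta^T\Gamma_\theta^{-1}c_\theta\}, \tag{6.9}$$
$$\Lambda(\theta)=\psi(\theta)^TW_\theta^{-1}\psi(\theta),\qquad n^{-1}\mathbf G_\theta^T\mathbf M_\theta\mathbf G_\theta=D_\theta W_\theta^{-1}D_\theta . \tag{6.10}$$

*Proof.* The limit of $\Gamma_\theta$ follows from Lemma 6.2(iv). For $W_\theta$, use (6.7) in (6.8), with Cauchy–Schwarz for the upper bound and $u=\alpha^Tg_\theta$ for the lower bound.

The Lipschitz bound for $\Gamma_\theta$ follows from $\|S\|\le1$. The one for $W_\theta$ follows from (6.8), since $J_\theta(u)/J_{\theta'}(u)=1+O(|\theta-\theta'|)$ uniformly in $u$. The vector $\beta_\theta$ and its Lipschitz constant are both $\lesssim1+\|\hat\zeta\|_{\mathcal H}$. Lemma 6.2(i) and (iv) therefore give
$$\sqrt\lambda(1+|\beta_\theta|)+\|\zeta-h_\theta\|+\|\zeta-h_\theta\|_n=o_p(1), \tag{6.11}$$
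and $\|h_\theta-h_{\theta'}\|\le o_p(1)|\theta-\theta'|$. This proves the Lipschitz bound for $\psi$.

The inner minimum in (6.1) is attained at $h=\hat\zeta+(I-S)v$. Its value is
$$B_0+\lambda\{\langle v,Sv\rangle_{\mathcal H}-2\langle\hat\zeta,v\rangle_{\mathcal H}\},\qquad B_0=\lambda y^T(\mathbf K+n\lambda I)^{-1}y. \tag{6.12}$$
Minimizing over $v\in y_\theta^s+\mathcal G_\theta$ gives $v=v_\theta$ and (6.9).

Now $\Phi_\theta(h)=B(\theta)+J_\theta(h-h_\theta)$, and the constraint in Proposition 3.2 reads $\langle g_\theta,h-h_\theta\rangle=-\psi(\theta)$. By (6.8), this gives the formula for $\Lambda$.

Finally, $n^{-1}\alpha^T\mathbf G_\theta^T\mathbf M_\theta\mathbf G_\theta\alpha$ is the value of (2.2) with $y-y_\theta^s$ replaced by $\alpha^Tg_\theta$. Substituting $u=\alpha^Tg_\theta-\delta$ turns it into $\min\{J_\theta(u):\langle g_\theta,u\rangle=D_\theta\alpha\}$. Apply (6.8) again. ∎

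**Lemma 6.5.** *Uniformly on $U$,*
$$\psi(\theta)=\psi_0(\theta)+\langle e,g\rangle_n+o_p(n^{-1/2}+|\theta-\theta^*|).$$
*Consequently $\Lambda$ is regular on $U$, with $z=0$.*

*Proof.* The definitions give the identity
$$\psi(\theta)=\psi_0(\theta)+\langle e,g_\theta\rangle_n+\nu(g_\theta(\zeta-h_\theta))-\langle y-h_\theta,g_\theta\rangle_n . \tag{6.13}$$
The last term vanishes, because $h_\theta$ minimizes $\Phi_\theta$ and $Q_\theta g_\theta=0$. Replacing $g_\theta$ by $g$ in the two middle terms causes an error of order at most
$$Z_e\|g_\theta-g\|_a+\|g_\theta-g\|_\infty(\|\zeta-h_\theta\|+\|\zeta-h_\theta\|_n)=o_p(|\theta-\theta^*|).$$

Write $v_\theta=y^s_{\theta^*}+\beta_\theta^Tg+u_\theta$, where $\|u_\theta\|_{\mathcal H}\lesssim(1+|\beta_\theta|)|\theta-\theta^*|$. Then
$$\nu(g(\zeta-h_\theta))=\nu(g(\zeta-\hat\zeta))-\nu\big(g(I-S)(y^s_{\theta^*}+\beta_\theta^Tg)\big)-\nu(g(I-S)u_\theta).$$
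The first term is $o_p(n^{-1/2})$ by Lemma 6.2(ii). For the second, apply Lemma 6.2(iii) to $y^s_{\theta^*}$ and the components of $g$; with (6.11), this gives $\sqrt\lambda(1+|\beta_\theta|)O_p(n^{-1/2})=o_p(n^{-1/2})$. The third is $\lesssim Z(g)\sqrt\lambda\|u_\theta\|_{\mathcal H}=o_p(|\theta-\theta^*|)$. This proves the expansion.

It follows that $\sqrt n\psi(\theta^*+t/\sqrt n)=-\frac12V(t-T)+o_p(1)$ on bounded sets, and that $\sqrt n|\psi|\ge c|t|-O_p(1)$ throughout $U$. Now (6.10) gives (R1) and (R2). ∎

### 6.4. Proof of Theorem 4.1

Let $u=y^s_\theta-y^s_{\theta^*}$. This is Lipschitz in $\mathcal H$ on $U$ and bounded on $\Theta$, so $\|u\|_a\lesssim|\theta-\theta^*|$ on all of $\Theta$. We have
$$\|y-y^s_\theta\|_n^2-\|y-y^s_{\theta^*}\|_n^2=\ell(\theta)-\ell(\theta^*)-2\langle e,u\rangle_n-2\nu((\zeta-y^s_{\theta^*})u)+\nu(u^2).$$
By (6.4), the last three terms are $o_p(|\theta-\theta^*|)$ uniformly on $\Theta$. After multiplication by $\eta$ they satisfy (6.6).

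It remains to consider $(1-\eta)\Lambda+\eta\{\ell-\ell(\theta^*)\}$. The quantity $n\eta\{\ell(\theta^*+t/\sqrt n)-\ell(\theta^*)\}$ is nonnegative and tends to zero uniformly on bounded sets. Outside $U$ it is $\gtrsim\sqrt n\gtrsim|t|$, because $\theta^*$ is the unique minimizer of a continuous function on a compact set. Since $\Lambda\ge0$ everywhere, Lemma 6.5 shows that $F$ is regular on $\Theta$.

By (R1) and (R2), the infimum of $F$ outside $U$ exceeds $F(\theta^*)$. Since $F$ is continuous on $U$, the minimum is attained. Lemma 6.3 proves (i).

For (ii), take $a=b=\lambda$. By (6.7) and Lemmas 6.4 and 6.5,
$$\|\tilde\zeta-h_{\hat\theta}\|_\lambda^2\le2J_{\hat\theta}(\tilde\zeta-h_{\hat\theta})=2\Lambda(\hat\theta)=O_p(n^{-1}).$$
Lemma 6.2 gives $\|h_{\hat\theta}-\hat\zeta\|_\lambda^2\lesssim\lambda(1+\|\hat\zeta\|_{\mathcal H}^2)$ and
$$\|\hat\zeta-\zeta\|^2+\lambda\|\hat\zeta\|_{\mathcal H}^2\le2A(\lambda)+O_p(N/n).$$
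The triangle inequality completes the proof. ∎

### 6.5. Proofs of Theorem 4.2 and Corollary 4.3

Take $a=b=\lambda=\lambda_n$ and put $\epsilon_n=n^{1/4}\sqrt\lambda$. Lemma 6.2(i) gives
$$\epsilon_n\|\hat\zeta-\zeta_\lambda\|_{\mathcal H}=o_p(1). \tag{6.14}$$
Condition (a) says that $\epsilon_n\to0$ and $\epsilon_n\|\zeta_\lambda\|_{\mathcal H}=O(1)$.

**(a) implies (b).** Let $w=\epsilon_n\hat\zeta$. Then $\|w\|_{\mathcal H}=O_p(1)$ and $\|w\|=o_p(1)$. For any $u,v\in\mathcal H$,
$$|\langle v,w\rangle_{\mathcal H}|\le\|v-Cu\|_{\mathcal H}\|w\|_{\mathcal H}+\|u\|\,\|w\| .$$
The range of $C$ is dense, so $\langle v,w\rangle_{\mathcal H}=o_p(1)$ uniformly for $v$ in a compact set. Hence $\epsilon_nc_\theta=o_p(1)$ uniformly on $U$, while its Lipschitz constant is $O_p(1)$. By (6.9),
$$\sqrt n\{B(\theta)-B_0\}=\epsilon_n^2\langle y^s_\theta,Sy^s_\theta\rangle_{\mathcal H}-2\epsilon_n\langle w,y_\theta^s\rangle_{\mathcal H}-(\epsilon_nc_\theta)^T\Gamma_\theta^{-1}(\epsilon_nc_\theta).$$
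Each term has Lipschitz constant $o_p(1)$. Thus $B$ satisfies (6.6), and $L=\Lambda+B$ is regular on $U$. Apply Lemma 6.3.

**(b) implies (c).** An efficient minimizer over $U$ is interior to $U$ with probability tending to one.

**(c) implies (a).** We use models of the form
$$y^s_\theta=f_0+\theta g+\tfrac12\theta^2k,\qquad f_0,g,k\in\mathcal H,$$
with $\langle g,\zeta-f_0\rangle=0$ and $|\langle k,\zeta-f_0\rangle|<\|g\|^2$. Then $\ell'(0)=0$ and $\ell''(0)>0$. Such a model is admissible, with $\theta^*=0$, on a small interval $\Theta$.

The functions in Lemma 6.4 are now smooth in $\theta$. By (6.9), $\sup_U|B''|\lesssim\lambda(1+\|\hat\zeta\|_{\mathcal H})^2=o_p(1)$. By (6.10), $\Lambda'(\theta)=O_p(|\psi(\theta)|)$. Let $\check\theta=O_p(n^{-1/2})$ be a sequence of local minimizers of $L$. Then $B'(\check\theta)=-\Lambda'(\check\theta)$, so
$$B'(0)=O_p(|\psi(\check\theta)|)+o_p(n^{-1/2}).$$
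By Lemma 6.5, the existence of such a sequence forces $\sqrt nB'(0)=O_p(1)$. If the sequence is efficient, it forces $\sqrt nB'(0)=o_p(1)$.

Differentiate the minimum of (6.12) over $v=y_\theta^s+\beta g_\theta$, using the first-order condition $\langle Sv_\theta-\hat\zeta,g_\theta\rangle_{\mathcal H}=0$. This gives
$$\sqrt nB'(0)=2\epsilon_n^2\beta_0\{\beta_0\langle Sg,k\rangle_{\mathcal H}+\langle Sf_0-\hat\zeta,k\rangle_{\mathcal H}\},\qquad\beta_0=\frac{\langle g,\hat\zeta-Sf_0\rangle_{\mathcal H}}{\langle g,Sg\rangle_{\mathcal H}} . \tag{6.15}$$
Suppose that (a) fails, and put $s_n=\max(1,\epsilon_n^{-1})$.

*Case 1: $\|\zeta_{\lambda_n}\|_{\mathcal H}/s_n$ is unbounded.* By the uniform boundedness principle, there are $g\in\mathcal H$ and a subsequence along which $|\langle g,\zeta_{\lambda_n}\rangle_{\mathcal H}|/s_n\to\infty$. Take $f_0=\langle\zeta,g\rangle g/\|g\|^2$ and $k=\kappa Cg$, with $\kappa>0$ small.

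By (6.14), $|\beta_0|/s_n\to\infty$ in probability along this subsequence. Also $\langle Sg,k\rangle_{\mathcal H}=\kappa\|g\|^2+o_p(1)$ and $\langle\hat\zeta,k\rangle_{\mathcal H}=\kappa\langle\hat\zeta,g\rangle=O_p(1)$. Since $\epsilon_ns_n\ge1$,
$$\sqrt nB'(0)=2\epsilon_n^2\beta_0^2\{\kappa\|g\|^2+o_p(1)\}\to\infty$$
in probability along the subsequence. Hence no sequence of local minimizers is $\sqrt n$-consistent. This case always applies if $\epsilon_n\to0$, which proves the last assertion of the theorem.

*Case 2: $\|\zeta_{\lambda_n}\|_{\mathcal H}=O(s_n)$.* Since (a) fails, $\epsilon_n$ is bounded away from zero along a subsequence. There $\zeta_\lambda$ is bounded in $\mathcal H$, so weak compactness shows that $\zeta$ agrees almost everywhere with an element of $\mathcal H$. Then $\zeta_\lambda=C(C+\lambda)^{-1}\zeta\to\zeta$ in $\mathcal H$. By (6.14), $\|\hat\zeta-\zeta\|_{\mathcal H}=o_p(1)$ along the subsequence.

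The space $\mathcal H$ is infinite-dimensional, so $C$ has $L_2$-normalized eigenfunctions $\phi_1,\phi_2$ with distinct eigenvalues $\rho_1,\rho_2$. Take
$$g=\phi_1+\phi_2,\qquad \delta_0=\phi_1-\phi_2,\qquad f_0=\zeta-\delta_0,\qquad k=\kappa\delta_0,$$
with $\kappa>0$ small. Then $\langle g,\delta_0\rangle=0$, while $\langle g,\delta_0\rangle_{\mathcal H}=\rho_1^{-1}-\rho_2^{-1}\ne0$. By (6.15), $\sqrt nB'(0)/\epsilon_n^2$ converges in probability along the subsequence to
$$2\kappa\frac{\langle g,\delta_0\rangle_{\mathcal H}}{\|g\|_{\mathcal H}^2}\left\{\frac{\langle g,\delta_0\rangle_{\mathcal H}^2}{\|g\|_{\mathcal H}^2}-\|\delta_0\|_{\mathcal H}^2\right\}.$$
This is nonzero because $g$ and $\delta_0$ are linearly independent. So (c) fails in both cases. ∎

*Proof of Corollary 4.3.* Put $\vartheta=1/(2\gamma)\in(0,1)$. Condition (a) reduces to $\lambda\|\zeta_\lambda\|_{\mathcal H}^2=O(\lambda^\vartheta)$ along $\lambda_n$. The norm $\|\zeta_\lambda\|_{\mathcal H}$ is nonincreasing in $\lambda$, and for a fixed $c>0$ every small interval $[c\lambda,\lambda]$ contains some $\lambda_n$. So the bound holds along $\lambda_n$ if and only if it holds for all small $\lambda$.

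As an infimum of affine functions, $A$ is concave with slope $\|\zeta_\lambda\|^2_{\mathcal H}$. Hence
$$\lambda\|\zeta_\lambda\|_{\mathcal H}^2\le A(\lambda)=\int_0^\lambda\|\zeta_t\|_{\mathcal H}^2\,dt,$$
and (a) is equivalent to $A(\lambda)=O(\lambda^\vartheta)$. Finally,
$$A(t^2)^{1/2}\asymp\inf_f\{\|\zeta-f\|+t\|f\|_{H^m}\}.$$
By definition, the right side is $O(t^\vartheta)$ exactly when $\zeta\in(L_2,H^m)_{\vartheta,\infty}$. ∎

### 6.6. Proof of Theorem 4.4

Let $\chi_1,\dots,\chi_q\in[0,1]$ be the $q$ largest eigenvalues of $\mathbf R_\theta^0$. Then
$$\det\mathbf R_\theta=\eta^{n-q}\prod_{j=1}^q\{\eta+(1-\eta)\chi_j\}.$$
On $U$, the $\chi_j$ are the eigenvalues of $(\mathbf G_\theta^T\mathbf M_\theta\mathbf G_\theta)^{-1}\mathbf G_\theta^T\mathbf M_\theta^2\mathbf G_\theta$. By (6.4) and Lemma 6.4, both $n^{-1}\mathbf G_\theta^T\mathbf G_\theta$ and $n^{-1}\mathbf G_\theta^T\mathbf M_\theta\mathbf G_\theta$ equal $D_\theta+o_p(1)$. Since $\mathbf M_\theta^2\ge2\mathbf M_\theta-I$, it follows that $\chi_j=1-o_p(1)$ on $U$.

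Thus $-\log(\eta^{q-n}\det\mathbf R_\theta)$ is nonnegative on $\Theta$ and $o_p(1)$ on $U$. Since $F$ is regular, so is $F-\sigma^2n^{-1}\log\det\mathbf R_\theta$. Apply Lemma 6.3. ∎

### 6.7. Proof of Theorem 4.5

The loss $L$ is regular on $U$ by Section 6.5. For (i) and (ii) it suffices, by (6.6), to show that the log-determinants have Lipschitz constants $o_p(\sqrt n)$.

The matrix $\mathbf G_\theta$ has full rank, because $\Gamma_\theta=\mathbf G_\theta^T(\mathbf K+n\lambda I)^{-1}\mathbf G_\theta$ is nonsingular. Let the columns of $\mathbf O$ be an orthonormal basis of the null space of $\mathbf G_\theta^T$. For any positive definite $\mathbf A$, the Schur complement formula gives the identity familiar from restricted likelihood [6],
$$\det\mathbf A\,\det(\mathbf G_\theta^T\mathbf A^{-1}\mathbf G_\theta)=\det(\mathbf O^T\mathbf A\mathbf O)\det(\mathbf G_\theta^T\mathbf G_\theta).$$
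Every term of $\mathbf K_\theta-\mathbf K$ has $\mathbf G_\theta$ as a left factor or $\mathbf G_\theta^T$ as a right factor. So $\mathbf O^T\mathbf K_\theta\mathbf O=\mathbf O^T\mathbf K\mathbf O$. Whenever $t\ge0$ and the inverses exist,
$$\det(\mathbf K_\theta+tI)=\det(\mathbf K+tI)\,\frac{\det\{\mathbf G_\theta^T(\mathbf K+tI)^{-1}\mathbf G_\theta\}}{\det\{\mathbf G_\theta^T(\mathbf K_\theta+tI)^{-1}\mathbf G_\theta\}} . \tag{6.16}$$

**Part (i).** With $t=n\lambda$, (6.10) and (6.16) give
$$\det(\mathbf K_\theta+n\lambda I)=\lambda^q\det(\mathbf K+n\lambda I)\,\frac{\det\Gamma_\theta\,\det W_\theta}{(\det D_\theta)^2}.$$
By Lemma 6.4, its logarithm has Lipschitz constant $O_p(1)$.

**Part (ii).** Let $\mathcal H^0$ consist of the functions in $\mathcal H$ that vanish at all design points. On $\mathcal H^0$, (6.7) gives $\frac12\|u\|_{\mathcal H}^2\le\|Q_\theta u\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2$. Define $W^0_\theta$ by
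$$\alpha^TW_\theta^0\alpha=\sup_{0\ne u\in\mathcal H^0}\frac{\langle\alpha^Tg_\theta,u\rangle^2}{\|Q_\theta u\|_{\mathcal H}^2}.$$

Suppose that $W^0_\theta$ is nonsingular. Then any interpolant in $\mathcal H$ can be made $L_2$-orthogonal to $\mathcal G_\theta$ by adding an element of $\mathcal H^0$. Since $\mathbf K$ is almost surely nonsingular, so is $\mathbf K_\theta$. Minimum norm interpolation, with the substitution used for (6.10), gives $\mathbf G_\theta^T\mathbf K_\theta^{-1}\mathbf G_\theta=D_\theta(W_\theta^0)^{-1}D_\theta$. Therefore
$$\det\mathbf K_\theta=\det\mathbf K\ \frac{\det\Gamma_\theta^0\,\det W_\theta^0}{(\det D_\theta)^2},\qquad\Gamma_\theta^0=\mathbf G_\theta^T\mathbf K^{-1}\mathbf G_\theta. \tag{6.17}$$
Here $\Gamma^0_\theta$ is the Gram matrix of the $\mathcal H$-projection of $g_\theta$ onto $\operatorname{span}\{K(\cdot,x_i)\}$. It is bounded and Lipschitz uniformly in $n$, and $\Gamma_\theta^0\ge\Gamma_\theta$. So far we have not used $\mathcal H=H^m$.

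Let $h=\sup_{x\in\Omega}\min_i|x-x_i|$. A covering argument gives $h=O_p((\log n/n)^{1/d})$. We use the following case of the sampling inequality in [1]. On a bounded Lipschitz domain, for real $m>d/2$ and sufficiently small $h$,
$$\|u\|\lesssim h^m\|u\|_{H^m}\quad\text{for all }u\in H^m\text{ vanishing at }x_1,\dots,x_n . \tag{6.18}$$
Since $g_\theta$ and $Q_\theta$ are Lipschitz, $(\alpha^TW_\theta^0\alpha)^{1/2}$ has Lipschitz constant $O(h^m)$, uniformly in $|\alpha|=1$.

For a lower bound, note that the functions $\alpha^Tg_\theta$, with $|\alpha|=1$ and $\theta\in U$, form a compact family of nonzero continuous functions. Hence there are $c_0,r_0>0$ such that each has modulus at least $c_0$ on some cube of side $r_0$ in $\Omega$. Divide that cube into $j^d$ equal cubes, where $j=\lceil(2n)^{1/d}\rceil$. At least half of them have no design point in their interior. In each of these place a dilated copy of a fixed smooth nonnegative bump of height one, and let $u$ be the sum.

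Then $u\in\mathcal H^0$ and $|\langle\alpha^Tg_\theta,u\rangle|\gtrsim1$. Moreover $\|u\|_{H^m}\lesssim j^m$, directly for integer $m$ and by interpolation otherwise. Thus $(\alpha^TW^0_\theta\alpha)^{1/2}\gtrsim n^{-m/d}$, and in particular $W_\theta^0$ is nonsingular.

Combining the two bounds, $\log(\alpha^TW_\theta^0\alpha)$ has Lipschitz constant $O_p((\log n)^{m/d})$, uniformly in $\alpha$. The determinant is monotone in the positive definite order, so the same bound holds for $\log\det W_\theta^0$. By (6.17) it holds for $\log\det\mathbf K_\theta$.

**Part (iii).** With $E_\theta=\langle Cg_\theta,Cg_\theta^T\rangle_{\mathcal H}$, Plumlee's kernel is
$$K(x,x')-(Cg_\theta)(x)^TE_\theta^{-1}(Cg_\theta)(x').$$
It reproduces $\{\delta\in\mathcal H:\langle g_\theta,\delta\rangle=0\}$ with the norm of $\mathcal H$. Replace $Q_\theta$ by $I$ in $\Phi_\theta$ and $J_\theta$, and now let $B=\min_h\Phi_\theta(h)$ and $\Lambda=L-B$.

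The proof of Lemma 6.4, with $\beta_\theta=0$, gives the same bounds on $W_\theta$ and the formula $\Lambda=\psi^TW_\theta^{-1}\psi$. It also gives (6.9) without its last term. So $B$ satisfies (6.6), as in Section 6.5.

The only change in Lemma 6.5 is that $\langle y-h_\theta,g_\theta\rangle_n$ in (6.13) now equals $\lambda c_\theta$. By Section 6.5, this is $n^{-1/2}\epsilon_n(\epsilon_nc_\theta)=o_p(n^{-1/2})$. Thus $L$ is again regular.

Finally, the matrix determinant lemma shows that the determinant in (4.3) equals
$$\det(\mathbf K+n\lambda I)\,\frac{\det\langle Cg_\theta,(I-S)Cg_\theta^T\rangle_{\mathcal H}}{\det E_\theta}=\det(\mathbf K+n\lambda I)\,\frac{\det(\lambda W_\theta)}{\det E_\theta}.$$
The matrix $E_\theta$ is Lipschitz and nonsingular on $U$, so the logarithm has Lipschitz constant $O_p(1)$. Lemma 6.3 completes the proof in all three cases. ∎

### 6.8. Proof of Proposition 4.6

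Let $\Omega=[0,1]$, and let $\mathcal H$ consist of the functions in $H^1(0,1)$ whose restriction to $(0,\frac12)$ lies in $H^2$, with
$$\|u\|_{\mathcal H}^2=\|u\|_{H^1(0,1)}^2+\|u''\|^2_{L_2(0,1/2)}.$$
Its kernel is continuous and strictly positive definite, and (C2) holds with $m=1$.

Take $\zeta=0$, normal errors, $\lambda=n^{-2/3}$ and constant $\pi$. On $\Theta=[-1,1]$ let $y^s_\theta=\theta g+\frac12\theta^2k$, where $g$ and $k$ are nonzero smooth functions supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. The model is admissible with $\theta^*=0$, and condition (a) holds.

Bumps supported between the design points show that $W_\theta^0>0$ for every $\theta\in U$, so (6.17) applies. Inequality (6.18) on $(0,\frac12)$, with order $2$, gives $W_0^0=O_p((\log n/n)^4)$. The bump construction of Section 6.7, carried out inside the support of $k$, gives $W_\theta^0\gtrsim\theta^2n^{-2}$. Hence, for each fixed $\varepsilon>0$,
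$$\sup_{\theta\in U,\ |\theta|\ge\varepsilon/\sqrt n}\frac{\det\mathbf K_0}{\det\mathbf K_\theta}=O_p\!\left(\frac{(\log n)^4}{n}\right)=o_p(1).$$

Regularity of $L$ gives $\inf_Un\{L(\theta)-L(0)\}\ge-O_p(1)$. Therefore every mode $\check\theta$ for $(p_1,p_2)=(-\frac12,0)$ satisfies $\sqrt n\check\theta\to0$ in probability. By Theorem 4.2, $\sqrt n$ times the mode for $(0,0)$ converges in law to $N(0,\sigma^2/\|g\|^2)$. The difference of the two modes is not $o_p(n^{-1/2})$. ∎

## References

[1] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens, *An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing*, Numer. Math., 107 (2007), pp. 181–211.

[2] A. Caponnetto and E. De Vito, *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math., 7 (2007), pp. 331–368.

[3] A. Chakrabortty and T. Cai, *Efficient and adaptive linear regression in semi-supervised settings*, Ann. Statist., 46 (2018), pp. 1541–1572.

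[4] V. Chernozhukov and H. Hong, *An MCMC approach to classical estimation*, J. Econometrics, 115 (2003), pp. 293–346.

[5] M. Gu and L. Wang, *Scaled Gaussian stochastic process for computer model calibration and prediction*, SIAM/ASA J. Uncertain. Quantif., 6 (2018), pp. 1555–1583.

[6] D. A. Harville, *Bayesian inference for variance components using only error contrasts*, Biometrika, 61 (1974), pp. 383–385.

[7] M. C. Kennedy and A. O'Hagan, *Bayesian calibration of computer models*, J. R. Stat. Soc. Ser. B, 63 (2001), pp. 425–464.

[8] M. Plumlee, *Bayesian calibration of inexact computer models*, J. Amer. Statist. Assoc., 112 (2017), pp. 1274–1285.

[9] F. Portier and J. Segers, *Monte Carlo integration with a growing number of control variates*, J. Appl. Probab., 56 (2019), pp. 1168–1186.

[10] A. Schick, *On asymptotically efficient estimation in semiparametric models*, Ann. Statist., 14 (1986), pp. 1139–1151.

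[11] R. Tuo, *Adjustments to computer models via projected kernel calibration*, SIAM/ASA J. Uncertain. Quantif., 7 (2019), pp. 553–578. Citations refer to the 2017 version, arXiv:1705.03422.

[12] R. Tuo and C. F. J. Wu, *Efficient calibration for imperfect computer models*, Ann. Statist., 43 (2015), pp. 2331–2352.

[13] R. Tuo and C. F. J. Wu, *A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties*, SIAM/ASA J. Uncertain. Quantif., 4 (2016), pp. 767–795.

[14] G. Wahba, *Spline Models for Observational Data*, SIAM, 1990.

[15] Y. Wang, *Penalized projected kernel calibration for computer models*, SIAM/ASA J. Uncertain. Quantif., 10 (2022); arXiv:2103.00807.

[16] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[17] F. Xie and Y. Xu, *Bayesian projected calibration of computer models*, J. Amer. Statist. Assoc., 116 (2021), pp. 1965–1982.

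[18] X. Zhu and S. Xiong, *Calibration for parametric regression under model misspecification*, preprint, arXiv:2612.50286.
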